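\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,mathtools,dsfont}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\T}{\top}
\newcommand{\SE}{\operatorname{SE}_3}
\newcommand{\SO}{\operatorname{SO}_3}
\newcommand{\SU}{\operatorname{SU}_2}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eins}{\mathds{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Loop Closure Errors of Minimum Energy Filters\\ and Other Invariant Motion Filters on $\SE$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Loop Closure Errors of Invariant Motion Filters}
\institute{}
\maketitle

\begin{abstract}
A camera path is often recovered by filtering the frame-to-frame motions and composing the estimates. We ask whether a closed route is then reconstructed as closed, at least from exact data. On a vector space this holds for every stable linear filter with unit gain. On $\SE$ we prove a trichotomy for all continuous, time-invariant filters of the increments that have exponentially fading memory, reproduce constant motions and commute with left multiplication by rotations. Either the filter merely shifts its input in time, or it merely shifts the rotations and its closure errors are dense in the translations, or its closure errors are dense in $\SE$. For the second order Minimum Energy Filter of Berger et al.\ the errors are dense in $\SE$ for all weights and decay rates, provided that the observed points are fixed in the world or relative to the camera and do not lie on a circular cylinder. On a suitable periodic circuit its position estimate escapes at a linear rate. Giving up invariance, we construct smoothing filters that close all loops made of small steps.
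\end{abstract}

\section{Introduction}

Visual odometry reconstructs the path of a camera from its motions between consecutive frames. To suppress noise, these motions are often passed through a filter with a constant velocity or constant acceleration model~\cite{Geiger,Kitt}. Berger et al.~\cite{B1} derived a second order Minimum Energy Filter for this task that respects both the geometry of $\SE$ and the perspective measurements. Its state is the \emph{increment} $E_t=C_{t-1}^{-1}C_t$ of the pose $C_t$, and it is evaluated in~\cite{B1} frame by frame. The estimated path is the product $\hat C_t=\hat E_1\cdots\hat E_t$ of the estimated increments.

Such a filter lags behind every change of the motion. On a vector space the lag does not affect the final position, because the distance lost while accelerating is returned while braking. On $\SE$ it may be returned after the camera has turned. We therefore ask which filters get the final pose right, and which errors the others can make. All data in this article are exact, so the errors are caused by the filter alone.

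\subsubsection{Related work.}
Minimum energy filtering goes back to Mortensen~\cite{Mortensen} and was carried over to Lie groups by Saccon et al.~\cite{Saccon}. The filter of~\cite{B1} was extended to higher order kinematics in~\cite{B2}. Results on convergence~\cite{Krener} and on higher order approximations~\cite{Breiten} concern the current state rather than products of estimates.

The closest earlier work is in strapdown inertial navigation. There it is well known that oscillating rate errors are rectified into coning and sculling drift~\cite{Flynn,Savage}, and Mark and Tazartes~\cite{Mark} tune coning algorithms to the frequency response of filtered gyro data. A related anomaly caused by a matrix-valued lag appears in~\cite{Friz}. The basic mechanism of the drift is thus classical. These works treat particular filters and motions. We are not aware of a result that covers all invariant nonlinear filters or determines the set of possible errors.

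Our proofs borrow several ideas. Comparing two cocycles on periodic orbits is the viewpoint of Liv\v{s}ic theory~\cite{Parry}. Word maps with constants are extended to singular matrices in~\cite{GKP}. The semigroup arguments are in the spirit of~\cite{BJKS,HHL}. Linear maps with $[\eta,L\eta]=0$ are studied for general Lie algebras in~\cite{BZ}.

\subsubsection{Contributions.}
\begin{itemize}
\item A \emph{classification} of the closure errors of all filters satisfying (F1)--(F3) below, which shows that only time shifts close all loops (Thm.~\ref{thm:main});
\item \emph{density} of the closure errors, and \emph{linear escape} on a periodic circuit, for the filter of~\cite{B1} with arbitrary weights, for every static scene and every constant view not lying on a circular cylinder (Thm.~\ref{thm:mef});
\item an \emph{explicit} formula for its closure error on slow routes (Lem.~\ref{lem:slow});
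\item a necessary condition on the lag of a smooth, stable recursion that reproduces constant motions and closes all loops, and non-invariant filters that do so for small increments (Thm.~\ref{thm:lag}).
\end{itemize}

\subsubsection{Preliminaries.}
We write $E=(R,v)\in\SE$, regard $E$ as a $4\times4$ matrix and denote the identity by $\eins$. Products are ordered with the index increasing to the right. Twists are vectors $\eta=(\omega,\nu)\in\R^6$ with matrix form $\operatorname{mat}(\eta)$ and bracket
\begin{equation}\label{eq:bracket}
[(\omega,\nu),(\omega',\nu')]=(\omega\times\omega',\ \omega\times\nu'-\omega'\times\nu).
\end{equation}
We set $\partial_\eta f(C):=\frac{d}{ds}f(C\Exp(s\eta))|_{s=0}$. The closed normal subgroups of $\SE$ are $\{\eins\}$, the translation group $\TT$ and $\SE$. A \emph{proper screw} is an element with $R\neq I$ whose translation part is not orthogonal to the axis of $R$. Proper screws form an open set. The $k$-th power of a proper screw or of a nontrivial translation has translation part $ku+O(1)$ with $u\ne0$.

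A product of $k$ rigid motions from a bounded set has norm $O(k)$. Hence, for $B_j,B\in\SE$ and $0<\rho<1$,
\begin{equation}\label{eq:prod}
B_j=B+O(\rho^j)\quad\Longrightarrow\quad B_1\cdots B_jB^{-j}\ \text{converges at a geometric rate},
\end{equation}
because consecutive terms differ by the factor $B^{j-1}B_jB^{-j}=\eins+O(j^2\rho^j)$.

\section{Filtering Approach to Odometry}

A \emph{route} is a sequence $E=(E_t)_{t\in\Z}$ with $E_t=\eins$ for all but finitely many $t$. Its poses are $C_t=\prod_{s\le t}E_s$. Given estimates $\hat E_t$, we put
\begin{equation}
\Pi(E):=\prod_{t\in\Z}E_t,\qquad \hat\Pi(E):=\prod_{t\in\Z}\hat E_t .
\end{equation}
The route is \emph{closed} if $\Pi(E)=\eins$, and then $\hat\Pi(E)$ is its \emph{closure error}. Note that the filter is given unlimited time to settle. Increments are taken from $U=\{\Exp\eta:|\eta|<r_0\}$, where $0<r_0<1$ may be arbitrarily small.

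\subsection{Invariant Motion Filters}

An \emph{invariant motion filter} is a map $F:U^\Z\to(\SE)^\Z$, $E\mapsto\hat E$, that is continuous in the product topologies, commutes with the time shift and has the following properties.
\begin{description}
\item[(F1)] Constant sequences are reproduced exactly.
\item[(F2)] There are $c_0>0$ and $0<\rho<1$ such that, for all $j\ge0$, $\|\hat E_t-\hat E'_t\|\le c_0\rho^j$ whenever $E_s=E'_s$ for $|s-t|<j$.
\item[(F3)] $F(AE)=AF(E)$ for every pure rotation $A$ with $E,AE\in U^\Z$, where $AE:=(AE_t)_t$.
\end{description}
The filter need not be causal, differentiable or finite dimensional. By (F1) and (F2), $\hat\Pi(E)$ converges for every route. The \emph{drift set} $\cD$ is the topological closure of the set of all closure errors.

\subsection{The Minimum Energy Filter on Exact Data}

\subsubsection{Scene models.}
Let $X_1(C),\dots,X_n(C)\in\R^3$ be the observed points in the coordinates of a camera with pose $C$. We consider two models.
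\begin{itemize}
\item \emph{Constant view:} $X_k$ does not depend on $C$. New points are selected in each frame, always at the same pixels and depths.
\item \emph{Static scene:} $X_k(C)=C^{-1}G_k$ with fixed landmarks $G_k$.
\end{itemize}
Let $\cM$ be the set of poses for which all points have positive depth. We assume throughout that $\eins\in\cM$ and that \emph{the points do not lie on a circular cylinder}. The latter holds for $n\ge6$ generic points. In a static scene, the positions $v$ with $(R,v)\in\cM$ form an open half-space for each $R$, and $\cM$ is open and connected.

With $\pi(X):=(X^1,X^2)^\T/X^3$, the exact data of frame $t$ are the points $g_k=E_tX_k(C_t)$ given by the depth map of the previous camera and the observations $y_k=\pi(X_k(C_t))$. They are held fixed on $(t-1,t]$ and define the cost
\begin{equation}
\Phi_t(E)=\tfrac12\sum_k\|y_k-\pi(E^{-1}g_k)\|_Q^2 .
\end{equation}

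\subsubsection{Filter equations.}
Let $r_t$ and $H_t$ be the left-trivialized differential and Riemannian Hessian of $\Phi_t$. The filter of~\cite[Thm.~1]{B1}, in the symmetric form of~\cite[Cor.~1]{B2}, is
\begin{equation}\label{eq:mef}
\begin{aligned}
\dot E^*&=-E^*\operatorname{mat}\bigl(Pr_t(E^*)\bigr),\\
\dot P&=-\alpha P+S^{-1}-PH_t(E^*)P+\Omega P+P\Omega^\T ,
\end{aligned}
\end{equation}
with output $\hat E_t=E^*(t)$. Here $S\in\R^{6\times6}$ and $Q\in\R^{2\times2}$ are symmetric and positive definite, and we allow any decay rate $\alpha\in\R$. Of the connection term $\Omega$ we only use that it is linear in $Pr_t(E^*)$.

\subsubsection{Error recursion.}
Put $D=E_t^{-1}E^*$. Then $E^{*-1}g_k=D^{-1}X_k(C_t)$. Since the metric is left-invariant, \eqref{eq:mef} becomes an autonomous system for $(D,P)$ that depends on the frame only through the points $X_k(C_t)$. Denote its time-one map by $T_{C_t}$. The errors $D_t:=E_t^{-1}\hat E_t$ then satisfy
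\begin{equation}\label{eq:rec}
(D_t,P_t)=T_{C_t}\bigl(E_t^{-1}E_{t-1}D_{t-1},\,P_{t-1}\bigr).
\end{equation}
With $J_k\eta:=\frac{d}{ds}\pi(\Exp(-s\eta)X_k(C))|_{s=0}$ we define
\begin{equation}
H(C):=\sum_kJ_k^\T QJ_k,\qquad \lambda(h):=\sqrt{\tfrac{\alpha^2}{4}+h}-\tfrac\alpha2,\qquad \ell(h):=\frac1{e^{\lambda(h)}-1}.
\end{equation}

\begin{lemma}[Equilibrium]\label{lem:eq}
For $C\in\cM$ the matrix $H=H(C)$ is positive definite. Let $\Lambda:=\lambda(S^{-1}H)$ and $\bar P(C):=\Lambda H^{-1}$. Then $(\eins,\bar P(C))$ is a fixed point of $T_C$. In the coordinates $(\Log D,P)$, the derivative of $T_C$ at this point is block lower triangular, has spectral radius less than one and has upper left block $e^{-\Lambda}$. Moreover, $T_C$ preserves the condition $D=\eins$.
\end{lemma}

We always start the filter in the equilibrium at $C=\eins$. A closed route is \emph{admissible} if its poses lie in $\cM$, the solution of \eqref{eq:mef} exists for all time, and the state converges back to the equilibrium. The drift set $\cD$ is formed from admissible routes only, so none of the errors below comes from a breakdown of the filter. We call $L(C):=\ell(S^{-1}H(C))=(e^{\Lambda}-I)^{-1}$ the \emph{lag matrix}.

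\section{Derivation of the Closure Errors}

\subsection{Classification of Invariant Filters}

\begin{theorem}\label{thm:main}
For an invariant motion filter exactly one of the following holds.
\begin{enumerate}
\item There is $d\in\Z$ with $\hat E_t=E_{t-d}$ for all inputs, and $\cD=\{\eins\}$.
\item The filter is not of this form, but there is $d\in\Z$ such that the rotation parts satisfy $\hat R_t=R_{t-d}$ for all inputs, and $\cD=\TT$.
\item The rotation parts are not of this form, and $\cD=\SE$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. Like all our lemmas, they are proved in the appendix.

\begin{lemma}[Long routes]\label{lem:long}
Let $F$ be an invariant motion filter.
\begin{enumerate}
\item[(a)] If $E^m$ consists of a route $E$, then $m$ frames of rest, then a route $E'$, then $\hat\Pi(E^m)\to\hat\Pi(E)\hat\Pi(E')$ as $m\to\infty$.
\item[(b)] Let $E\in U^\Z$ have period $p$, let $\hat W=\hat E_1\cdots\hat E_p$, and let $E^{[k]}$ be the route with increments $E_1,\dots,E_{kp}$. There is $a\in\SE$ with
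\[
\hat\Pi(E^{[k+1]})\,\hat\Pi(E^{[k]})^{-1}\to a\hat Wa^{-1}\qquad(k\to\infty).
\]
For constant sequences $E_t\equiv B$ one can choose $a$ with $a\to\eins$ as $B\to\eins$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Factorization]\label{lem:fact}
Let $E_1,\dots,E_p\in\SE$ have pairwise distinct rotation parts, and let $\hat E_1,\dots,\hat E_p\in\SE$. Suppose that $AE_1\cdots AE_p$ and $A\hat E_1\cdots A\hat E_p$ are conjugate for all rotations $A$ near $\eins$. Then $(\hat E_t)$ is a permutation of $(E_t)$.
\end{lemma}

\begin{proof}[of Thm.~\ref{thm:main}]
\emph{Step 1: the estimated end poses.} Let $\mathcal C$ be the set of all $\hat\Pi(E)$, where $E$ is any route. By Lem.~\ref{lem:long}(b) and (F1), the closed subgroup generated by $\mathcal C$ contains $\Exp(s\Ad_{a(s)}\eta)$ for each $\eta$ and all small $s>0$, with $a(s)\to\eins$ as $s\to0$. Taking the power $\lfloor1/s\rfloor$ shows that it contains $\Exp\eta$, so it is $\SE$. By Lem.~\ref{lem:long}(a), the closure of the rotation parts of $\mathcal C$ is a compact subsemigroup of $\SO$. It is therefore a subgroup, and hence all of $\SO$.

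\emph{Step 2: $\cD$ is a closed normal subgroup.} By Lem.~\ref{lem:long}(a), $\cD$ is a closed semigroup, and it contains $\eins$. We may assume $\cD\ne\{\eins\}$. For $c=\hat\Pi(E)$ choose a route $E'$ with $\Pi(E')=\Pi(E)^{-1}$ and put $c'=\hat\Pi(E')$. Inserting closed routes between $E$ and $E'$, in either order, gives
\begin{equation}\label{eq:sandwich}
c\,\cD\,c'\subset\cD,\qquad c'\cD\,c\subset\cD .
\end{equation}
Any \emph{subgroup} that satisfies these two inclusions contains $cc'$ and $c'c$, so it is normalized by $c$. If it is closed and this holds for all $c\in\mathcal C$, it is normal by Step~1.

We first apply this to the real Zariski closure $\mathcal Z$ of $\cD$. It is a semigroup and inherits \eqref{eq:sandwich}. It is a group, because for $x\in\mathcal Z$ the descending chain of algebraic sets $x^j\mathcal Z$ stabilizes. Thus $\mathcal Z=\TT$ or $\mathcal Z=\SE$. In the first case $\cD$ contains a nontrivial translation. In the second case it contains a proper screw, since the scalar product of $v$ with the axial vector of $R-R^\T$ is a polynomial that cannot vanish on all of $\cD$.

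In both cases we have $\gamma\in\cD$ whose powers have translation parts $ku+O(1)$, $u\neq0$. The translation part of $c\gamma^kc'\in\cD$ is $kR_cu+O(1)$, where $R_c$ is the rotation part of $c$. By Step~1 we can thus choose $\gamma_1,\dots,\gamma_m\in\cD$ with translation parts $u_i\ne0$ such that every direction is within $60^\circ$ of some $u_i$. If $g=(R,v)$ and $|v|\ge b:=2\max_i|u_i|$, then for a suitable $i$ the translation part of $g\gamma_i$ satisfies
\[
|v+Ru_i|^2\le|v|^2-|v||u_i|+|u_i|^2\le|v|^2-|u_i|^2 .
\]
By iteration, $g\cD$ meets the compact set $\mathcal K=\{|v|\le b\}$ for every $g\in\SE$.

Now let $\beta\in\cD$. Starting from $g_0=\eins$, choose $g_{j+1}\in g_j\beta\cD\cap\mathcal K$. Then $g_i^{-1}g_j\in\beta\cD$ for $i<j$. Along a convergent subsequence these elements tend to $\eins$. As $\beta\cD$ is closed, $\beta^{-1}\in\cD$. So $\cD$ is a closed subgroup, and it is normal by \eqref{eq:sandwich}. Hence $\cD\in\{\{\eins\},\TT,\SE\}$.

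\emph{Step 3: periodic inputs.} Two routes with the same end pose are closed by the same return route. Therefore $\varphi(\Pi(E)):=\hat\Pi(E)\cD$ defines a map $\varphi:\SE\to\SE/\cD$. It is a homomorphism by Lem.~\ref{lem:long}(a). Using routes of one step, we see that it is continuous on $U$, since their products $\hat\Pi$ converge uniformly by (F2). Thus $\varphi$ is smooth. For a periodic input with $W=E_1\cdots E_p$, Lem.~\ref{lem:long}(b) yields
\[
\varphi(W)=\varphi(W^{k+1})\varphi(W^k)^{-1}=a\hat Wa^{-1}\cD .
\]
For constant inputs this reads $\varphi(\Exp s\eta)=\Exp(s\Ad_{a(s)}\eta)\cD$ with $a(s)\to\eins$. So $\varphi$ has the same differential as the quotient map and coincides with it. Consequently $W$ and $\hat W$ are conjugate modulo $\cD$ for every periodic input.

\emph{Step 4: rigidity.} Let $\cD=\{\eins\}$. Identify $p$-periodic inputs with $U^p$, and let $O_p\subset U^p$ consist of those with pairwise distinct rotation parts. This set is open, dense and connected, because we remove finitely many closed submanifolds of codimension three. Let $E\in O_p$. We apply Step~3 to $AE$ for all rotations $A$ near $\eins$ and use (F3). By Lem.~\ref{lem:fact}, $\hat E_t=E_{\sigma(t)}$ for a unique permutation $\sigma$ of $\Z/p\Z$.

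By continuity $\sigma$ is locally constant, hence constant on $O_p$. Since $F$ commutes with the shift, $\sigma(t+1)=\sigma(t)+1$. By density, $\hat E_t=E_{t-d_p}$ for all $p$-periodic inputs, where we take $|d_p|\le p/2$. Fix $B\in U\setminus\{\eins\}$ and consider the input that equals $B$ for $t\equiv-d_p \pmod p$ and $\eins$ otherwise. Comparison with the constant input $\eins$ at $t=0$ gives $\|B-\eins\|\le c_0\rho^{|d_p|}$. So $d_p$ is bounded and takes some value $d$ for infinitely many $p$. The inputs with these periods are dense in $U^\Z$, whence $\hat E_t=E_{t-d}$ for all inputs.

If $\cD=\TT$, Step~3 gives conjugacy of the rotation parts. The same argument, with Lem.~\ref{lem:fact} applied to the rotation parts and with $B$ a rotation, gives $\hat R_t=R_{t-d}$. Conversely, $\hat E_t=E_{t-d}$ implies $\cD=\{\eins\}$, and $\hat R_t=R_{t-d}$ implies $\cD\subset\TT$. \qed
\end{proof}

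\subsection{Drift of the Minimum Energy Filter}

\begin{theorem}\label{thm:mef}
Consider the filter \eqref{eq:mef}, started in equilibrium, with exact data from a constant view or a static scene that does not lie on a circular cylinder. For all $S,Q,\alpha$ and every $U$ the following holds.
\begin{enumerate}
\item The closure errors of admissible closed routes are dense in $\SE$.
\item There is a closed route in $\cM$ whose periodic repetition gives the estimated position $ju+O(1)$ after $j$ laps, with $u\ne0$.
\end{enumerate}
\end{theorem}

For a constant view, part 1 will follow from Thm.~\ref{thm:main}. In a static scene the gain varies with the pose, so that theorem does not apply, and the variation might cancel the drift. The next two lemmas exclude this.

\begin{lemma}[Slow routes]\label{lem:slow}
In either scene model, let $c:\R\to\cM$ be smooth with $c(s)=\eins$ for $s\notin(0,1)$, and let $\xi$ be its twist, $c'=c\operatorname{mat}(\xi)$. For large $N$ the route with poses $C_t=c(t/N)$ is admissible, and its closure error is $\Exp\bigl(N^{-1}\mathcal I(c)+O(N^{-2})\bigr)$, where
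\begin{equation}\label{eq:law}
\mathcal I(c)=\int q(c,\xi)\,ds,\qquad q(C,\eta):=\Ad_C\bigl([\eta,L(C)\eta]+(\partial_\eta L)(C)\,\eta\bigr).
\end{equation}
\end{lemma}

Since $q$ is quadratic in $\eta$, retracing a route backwards doubles the leading error instead of undoing it.

\begin{lemma}[All directions occur]\label{lem:cone}
In a static scene there is no $\mu\in\R^6\setminus\{0\}$ with $\mu^\T q(C,\eta)\ge0$ for all $C\in\cM$ and $\eta\in\R^6$.
\end{lemma}

\begin{proof}[of Thm.~\ref{thm:mef}]
By Lem.~\ref{lem:eq} there are a norm and a closed ball $\mathcal B$ around the equilibrium on which $T_\eins$ is a contraction. Along an admissible route the state eventually returns to the interior of $\mathcal B$. The same is then true for all initial states near the equilibrium, and the product of the estimates is a Lipschitz function of the initial state. Hence two admissible routes separated by a long rest form an admissible route, and its closure error tends to the product of the two errors. So $\cD$ is a closed semigroup.

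\emph{Part 1, constant view.} We may shrink $U$. For small $U$, each step of \eqref{eq:rec} maps a fixed small ball around the equilibrium into itself and is a uniform contraction there. Each input in $U^\Z$ thus has a unique solution in that ball, which defines a continuous, time-invariant filter with (F1) and (F2). Property (F3) holds because $E_t^{-1}E_{t-1}$ does not change when $E$ is replaced by $AE$.

For the step input $E_t=\eins$ ($t<0$), $E_t=\Exp(s\eta)$ ($t\ge0$), Lem.~\ref{lem:eq} gives
\begin{equation}\label{eq:step}
\Log D_t=-s\,e^{-(t+1)\Lambda}\eta+O(s^2),\qquad t\ge0 .
\end{equation}
If $\hat R_t=R_{t-d}$ for all inputs, the first three rows of $e^{-(t+1)\Lambda}$ would vanish for $t\ge|d|$. This matrix is invertible, so we are in case 3 of Thm.~\ref{thm:main}.

\emph{Part 1, static scene.} By the Lie product formula,
\[
\mathcal W:=\{\zeta\in\R^6:\Exp(s\zeta)\in\cD\text{ for all }s\ge0\}
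\]
is a closed convex cone. Raising the error in Lem.~\ref{lem:slow} to the power $\lfloor sN\rfloor$ and letting $N\to\infty$ shows $\mathcal I(c)\in\mathcal W$. Rescaling the parameter multiplies $\mathcal I(c)$ by a positive number, so parameter intervals of any length may be used.

Fix $C\in\cM$, $\eta\in\R^6$ and a smooth, compactly supported $\vartheta$ with $\int\vartheta'^2=1$. Let $c$ lead from $\eins$ to $C$, perform the oscillation $C\Exp(\varepsilon\vartheta(s)\eta)$ a total of $k$ times, and return. Then
\[
\mathcal I(c)=\mathcal I_0+k\varepsilon^2\bigl(q(C,\eta)+O(\varepsilon)\bigr),
\]
with $\mathcal I_0$ independent of $k$ and $\varepsilon$. Dividing by $k\varepsilon^2$, then letting $k\to\infty$ and finally $\varepsilon\to0$, we get $q(C,\eta)\in\mathcal W$. By Lem.~\ref{lem:cone} the cone $\mathcal W$ lies in no half-space. Hence $\mathcal W=\R^6$ and $\cD=\SE$.

\emph{Part 2.} By part 1 there is an admissible route whose closure error $\gamma$ is a proper screw. Let one lap consist of this route and $m$ frames of rest. On a fixed small ball around the equilibrium, the map from the initial to the final state of a lap has Lipschitz constant $o(1)$ and values within $o(1)$ of the equilibrium as $m\to\infty$. For large $m$, the states at the start of the laps therefore converge geometrically to a state close to the equilibrium. The products $\gamma_j$ of the estimates over the $j$-th lap converge geometrically to some $\gamma_*$ close to $\gamma$, which is again a proper screw. By \eqref{eq:prod}, $\gamma_1\cdots\gamma_j=a\gamma_*^j+o(1)$ for some $a\in\SE$. \qed
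\end{proof}

\subsection{Filters that Close All Loops}

We now drop (F3). Consider a recursion $z_t=f(z_{t-1},E_t)$, $\hat E_t=g(z_t)$, with $z_t\in\R^m$ and smooth $f,g$. We assume that it starts in a fixed point of $f(\cdot,\eins)$ at which $M:=\partial_zf$ has spectral radius less than one. For $E$ near $\eins$ let $\bar z(E)$ be the nearby fixed point of $f(\cdot,E)$, and assume $g(\bar z(E))=E$. The \emph{lag matrix} of the recursion is $L:=g'(I-M)^{-1}M\bar z'$, where derivatives are taken at rest and in exponential coordinates.

\begin{theorem}\label{thm:lag}
If such a recursion has closure error $\eins$ on all closed routes with sufficiently small increments, then
\begin{equation}\label{eq:lag}
L(\omega,\nu)=(\tau\omega,\ \tau\nu+\tau'\omega)\qquad\text{for some }\tau,\tau'\in\R .
\end{equation}
Conversely, for $\tau>0$ and any $\tau'$, the recursion
\begin{equation}\label{eq:new}
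\eta_t=(I+L)^{-1}\Log\bigl(\Exp(L\eta_{t-1})E_t\bigr),\qquad \hat E_t=\Exp\eta_t ,
\end{equation}
is of this type and has lag matrix \eqref{eq:lag}. For small increments it satisfies $\hat C_t=C_t\Exp(-L\eta_t)$ at all times, and thus closes all loops.
\end{theorem}

\begin{proof}
Take a slow route as in Lem.~\ref{lem:slow} and put $w_t=z_t-\bar z(E_t)$. By stability $w_t=O(N^{-1})$. Subtracting $\bar z(E_t)=f(\bar z(E_t),E_t)$ from the recursion gives
\[
w_t=\bigl(M+O(N^{-1})\bigr)\bigl(w_{t-1}-N^{-2}\bar z'\xi'(t/N)+O(N^{-3})\bigr).
\]
The sequence $-N^{-2}(I-M)^{-1}M\bar z'\xi'(t/N)$ solves this contracting recursion up to $O(N^{-3})$. Hence $\Log(E_t^{-1}\hat E_t)=-N^{-2}L\xi'(t/N)+O(N^{-3})$, with geometric decay after the route. The last part of the proof of Lem.~\ref{lem:slow} now gives \eqref{eq:law} with constant $L$. Taking $c=\Exp(\varepsilon\vartheta\eta)$ and $\varepsilon\to0$, we obtain $[\eta,L\eta]=0$ for all $\eta$.

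Write $L(\omega,\nu)=(L_1\omega+L_2\nu,L_3\omega+L_4\nu)$. By \eqref{eq:bracket}, $\omega\times(L_1\omega+L_2\nu)=0$ for all $\omega,\nu$, so $L_1=\tau I$ and $L_2=0$. Then $\omega\times(L_3\omega+L_4\nu-\tau\nu)=0$, so $L_3=\tau'I$ and $L_4=\tau I$.

Conversely, \eqref{eq:lag} implies $[\eta,L\eta]=0$. Thus \eqref{eq:new} has the fixed points $\bar z(E)=\Log E$, and $M=(I+L)^{-1}L$ has the single eigenvalue $\tau/(1+\tau)$. The lag matrix is $(I-M)^{-1}M=L$. Finally, \eqref{eq:new} says $\hat E_t\Exp(L\eta_t)=\Exp(L\eta_{t-1})E_t$, which telescopes to $\hat C_t\Exp(L\eta_t)=C_t$. \qed
\end{proof}

For $\tau'=0$, the linearization of \eqref{eq:new} is ordinary exponential smoothing. Smoothing is therefore compatible with loop closure if one gives up (F3) and uses the same lag $\tau$ for rotation and translation.

\section{Examples}

\subsubsection{Panning on the spot.}
Take the constant view of the nine points $\kappa(x,y,1)$, $x,y\in\{-a,0,a\}$, with $\kappa,a>0$. Let $Q=I$ and $S=\operatorname{diag}(s_1I,s_2I)$, which is the form of the weights in~\cite{B1}. The image velocities of the pan $(e_2,0)$ and the sideways motion $(0,e_1)$ are $-(1+x^2,xy)$ and $-(1/\kappa,0)$. By symmetry these two twists span an invariant plane of $S^{-1}H$, and they are coupled in $H$ by the entry $(9+6a^2)/\kappa$. If $h_-<h_+$ are the eigenvalues on this plane, then $L(e_2,0)=(l\,e_2,-m\,e_1)$ for some $l$, with
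\[
m=\frac{\ell(h_-)-\ell(h_+)}{h_+-h_-}\cdot\frac{9+6a^2}{\kappa s_2}>0 .
\]
For a pure pan $c=\Exp(\vartheta\,(e_2,0))$ with $\vartheta\not\equiv0$ and $|\vartheta|<\pi/2$, formula \eqref{eq:law} gives
\[
\mathcal I(c)=\Bigl(0,\ m\int\vartheta'^2(\sin\vartheta,0,\cos\vartheta)^\T ds\Bigr).
\]
A camera that only looks slowly left and right is thus estimated to move forward. The coefficient $m$ tends to zero when $S$ is scaled to zero, that is, when the filter ceases to smooth.

\subsubsection{Averaging the translations.}
The filter $\hat E_t=(R_t,\frac12(v_t+v_{t-1}))$ satisfies (F1)--(F3). So case 2 of Thm.~\ref{thm:main} occurs, and the closure errors of this filter are dense in $\TT$.

\subsubsection{Higher order kinematics.}
The constant acceleration filter of~\cite[Thm.~1]{B2} has a larger state, but its equations also involve $E^*$ only through $D$. Suppose that, for a constant view, it has a linearly stable equilibrium with $D=\eins$. As above, it is then an invariant motion filter for small $U$. In \eqref{eq:step}, the matrix $e^{-(t+1)\Lambda}$ is replaced by the upper left $6\times6$ block of $M^{t+1}$, where $M$ is the derivative of the time-one map. Since $M$ is invertible, rows of this block that vanish for all large $t$ also vanish for $t=-1$, by the Cayley--Hamilton theorem. This is impossible, so again $\cD=\SE$.

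\section{Conclusion}

Among the invariant motion filters on $\SE$, only time shifts reconstruct every closed route as closed. For the second order Minimum Energy Filter in a non-cylindrical static scene or constant view, no choice of weights or decay rate prevents the closure errors from being dense in $\SE$. Filter \eqref{eq:new} avoids the drift for small increments by giving up invariance.

These results concern paths obtained by composing filtered increments, and not estimators that revise past poses. The routes in Thms.~\ref{thm:main} and~\ref{thm:mef} may be long and may use all six degrees of freedom. We leave open which errors can occur under the kinematic constraints of a car.

\appendix
\section{Proofs of Lemmas~\ref{lem:eq}--\ref{lem:cone}}

\begin{proof}[of Lem.~\ref{lem:eq}]
Suppose $J_k(\omega,\nu)=0$ for all $k$, with $(\omega,\nu)\ne0$. Then $X_k\times(\omega\times X_k+\nu)=0$. If $\omega=0$, the points are collinear. Otherwise the scalar product with $\omega$ gives $|\omega\times X_k+\nu/2|^2=|\nu|^2/4$, which describes a circular cylinder or a line parallel to $\omega$. All these cases are excluded, so $H$ is positive definite.

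At $D=\eins$ all residuals vanish. Hence $r_t=0$ and $\Omega=0$ there, and both $H_t$ and the derivative of $r_t$ equal $H$. In particular $D=\eins$ is invariant. The matrix $S^{-1}H$ is self-adjoint for the scalar product given by $S$, with eigenvalues $h_i>0$. Thus $\bar P$ is symmetric and positive definite, and $\Lambda^2+\alpha\Lambda=S^{-1}H$ shows that it is an equilibrium. With $\delta=\Log D$ and $\tilde P=P-\bar P$, the linearized system is
\[
\dot\delta=-\Lambda\delta,\qquad \dot{\tilde P}=-\alpha\tilde P-\Lambda\tilde P-\tilde P\Lambda^\T+(\text{terms linear in }\delta).
\]
Its eigenvalues $-\lambda(h_i)$ and $-\sqrt{\alpha^2/4+h_i}-\sqrt{\alpha^2/4+h_j}$ are negative. \qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:long}]
We compare products by replacing one factor at a time. The norm of a partial product is bounded by a constant plus the sum of the lengths of the translation parts of its factors. All outputs are bounded, by (F2) with $j=0$.

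(a) Split the product in the middle of the rest. By (F2), the outputs before the split differ from those for $E$ by a total of $O(\rho^{m/2})$, and likewise after the split for $E'$. All partial products are bounded uniformly in $m$, and the omitted tails of $\hat\Pi(E)$ and $\hat\Pi(E')$ tend to $\eins$.

(b) Let $E^+$ equal $E$ for $t\ge1$, let $E^-$ equal $E$ for $t\le0$, and let both equal $\eins$ elsewhere. Put $Y_i=\prod_{t\le ip}\hat E^+_t$ and $Z_i=\prod_{t>-ip}\hat E^-_t$. By (F2), $Y_i^{-1}Y_{i+1}$ and $Z_{i+1}Z_i^{-1}$ equal $\hat W+O(\rho^i)$. By \eqref{eq:prod} and its mirror image, $Y_i\hat W^{-i}\to a$ and $\hat W^{-i}Z_i\to b$ geometrically, for some $a,b\in\SE$.

Split $\hat\Pi(E^{[k]})$ after $i=\lfloor k/2\rfloor$ periods, and compare the two halves with the outputs for $E^+$ and for $E^-$ shifted by $kp$. The total difference of the factors is $O(\rho^{k/2})$, and the partial products are $O(k)$. Hence
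\[
\hat\Pi(E^{[k]})=Y_iZ_{k-i}+O(k^2\rho^{k/2})=a\hat W^kb+O(\rho_1^k)
\]
with some $\rho_1<1$. The inverses have norm $O(k)$ as well, and the asserted limit follows. For $E_t\equiv B$ the convergence $Y_iB^{-i}\to a$ is uniform in $B\in U$. Each $Y_i$ is continuous in $B$ and equals $\eins$ for $B=\eins$. Thus $a\to\eins$ as $B\to\eins$. \qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:fact}]
We use dual quaternions. Identify $\R^3$ with $\mathfrak{su}_2$ and let $\epsilon^2=0$. The matrices $(I+\epsilon v)K$ with $v\in\mathfrak{su}_2$ and $K\in\SU$ form a group that covers $\SE$ with kernel $\pm I$. Choose lifts $e_t=(I+\epsilon v_t)K_t$ and $\hat e_t=(I+\epsilon\hat v_t)\hat K_t$. By assumption,
\[
\tr(Ae_1\cdots Ae_p)=\pm\tr(A\hat e_1\cdots A\hat e_p)\quad\text{in }\mathbb C[\epsilon]
\]
for all $A\in\SU$ near $I$. One of the two signs holds on a set with interior, and hence on all of $\SU$ by analyticity. Changing the sign of $\hat e_1$ if necessary, we may take the sign $+$. Both sides are homogeneous polynomials of degree $p$ in $A$. They therefore agree on the quaternions $\R\cdot\SU$, which are a real form of $\mathbb C^{2\times2}$, and thus for all complex $A$. For $A=xy^\T$ with $x,y\in\mathbb C^2$ the traces factorize:
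\begin{equation}\label{eq:rankone}
\prod_{t=1}^p y^\T e_tx=\prod_{t=1}^p y^\T\hat e_tx .
\end{equation}
The polynomials $f_t=y^\T K_tx$ and $y^\T\hat K_tx$ are quadratic forms of rank four in $(x,y)$, so they are irreducible. Two of them are proportional only if the matrices agree up to sign, that is, if the rotations agree. Apply unique factorization to \eqref{eq:rankone} modulo $\epsilon$. After permuting the factors on the right, we get $\hat K_t=\pm K_t$. Dividing \eqref{eq:rankone} by $\prod_tf_t$ and comparing the coefficients of $\epsilon$ now gives
\[
\sum_t\frac{y^\T(v_t-\hat v_t)K_tx}{f_t}=0 .
\]
The $f_t$ are pairwise coprime, so each divides its numerator. Hence $v_t-\hat v_t$ is a scalar matrix. It is traceless and therefore zero. \qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:slow}]
By Taylor's formula, $\Log E_t=N^{-1}\xi(t/N)+N^{-2}\beta(t/N,1/N)$ with a smooth function $\beta$. Hence
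\[
u_t:=\Log(E_t^{-1}E_{t-1})=-N^{-2}\xi'(t/N)+O(N^{-3}).
\]
The discrete Lyapunov equation provides norms $\|\cdot\|_C$, smooth in $C$, in which the derivatives of Lem.~\ref{lem:eq} are contractions, uniformly on the compact set $c(\R)$. Put $\delta_t=\Log D_t$ and $w_t=(\delta_t,P_t-\bar P(C_t))$. The norm and the equilibrium change by $O(N^{-1})$ per step. As long as $w_{t-1}$ is small, \eqref{eq:rec} thus gives
\[
\|w_t\|_{C_t}\le\rho\,\|w_{t-1}\|_{C_{t-1}}+O(N^{-1})
\]
with $\rho<1$. By induction $w_t=O(N^{-1})$. For $t>N+1$ the forcing vanishes and $w_t\to0$, so the route is admissible.

Since $T_C$ preserves $D=\eins$, the first component of \eqref{eq:rec} takes the form
\[
\delta_t=\bigl(e^{-\Lambda(C_t)}+O(N^{-1})\bigr)(\delta_{t-1}+u_t).
\]
This recursion contracts in the norm given by $S$. As $L=e^{-\Lambda}(L+I)$, the sequence $-N^{-2}L(C_t)\xi'(t/N)$ solves it up to $O(N^{-3})$. Therefore
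\[
\delta_t=-N^{-2}L(C_t)\xi'(t/N)+O(N^{-3}),
\]
with geometric decay for $t>N+1$.

It remains to compose the errors. From $\hat E_t=E_tD_t$ we get $\hat C_tC_t^{-1}=\hat C_{t-1}C_{t-1}^{-1}\cdot C_tD_tC_t^{-1}$. The closure error is thus $\prod_t\Exp(\Ad_{C_t}\delta_t)$. Since $\sum_t|\delta_t|=O(N^{-1})$, its logarithm is
\[
\sum_t\Ad_{C_t}\delta_t+O(N^{-2})=-\frac1N\int_0^1\Ad_cL(c)\,\xi'\,ds+O(N^{-2}).
\]
Integration by parts gives \eqref{eq:law}, because $q(C,\eta)=\partial_\eta(\Ad_CL(C))\,\eta$. \qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:cone}]
Suppose that $\mu$ exists, and write $\theta(C):=L(C)^\T\Ad_C^\T\mu=(a,b)$ with $a,b:\cM\to\R^3$. Then $\mu^\T q=\eta^\T\partial_\eta\theta$. We show that $\theta$ is a polynomial in the camera position, and then that this contradicts the form of $\ell$.

\emph{Closed orbits.} The function $s\mapsto\eta^\T\theta(C\Exp(s\eta))$ is nondecreasing while the orbit stays in $\cM$. If $\omega\ne0$ and $\nu\perp\omega$, the orbit is periodic. For $\eta=(e_3,0)$ it lies in $\cM$, since a rotation about the optical axis preserves all depths. By compactness, so do the orbits of all nearby $\eta$ with $\nu\perp\omega$. A monotone periodic function is constant, so $\eta^\T\partial_\eta\theta(C)=0$ for these $\eta$. Scaling $\nu$ and comparing coefficients gives
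\begin{equation}\label{eq:killing}
\nu^\T\partial_{(0,\nu)}b=0,\qquad \omega^\T\partial_{(0,\nu)}a+\nu^\T\partial_{(\omega,0)}b=0
\end{equation}
for $\omega$ near $e_3$ and all $\nu\perp\omega$. With $\nu=\omega\times u$ these are polynomial identities in $(\omega,u)$. They therefore hold for all orthogonal pairs $\omega,\nu$, at every $C\in\cM$.

\emph{Polynomial dependence.} Fix $R$ and use $z=R^\T v$ as coordinates on the half-space of positions, so that $\partial_i:=\partial/\partial z_i=\partial_{(0,e_i)}$. The first identity says $\partial_ib_j+\partial_jb_i=0$, so $b$ is affine in $v$. Its coefficients are smooth in $R$, and $\partial_{(\omega,0)}$ varies $R$ at fixed $v$. Hence $\partial_{(\omega,0)}b$ is affine in $v$ too.

For $i\ne j$, insert $(\nu,\omega)=(e_i,e_j)$ and $(e_i-e_j,e_i+e_j)$ into the second identity. This shows that $\partial_ia_j$ and $\partial_ia_i-\partial_ja_j$ are affine. So every third derivative of $a_j$ that contains some $\partial_i$ with $i\ne j$ vanishes, and also $\partial_j^3a_j=\partial_j^2\partial_ia_i=0$. Thus $\theta$ is a polynomial in $v$.

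\emph{Transcendence.} Now let $R=I$. The vectors $Z:=S^{-1}\Ad_C^\T\mu\ne0$ and $Y:=S^{-1}\theta$ are polynomial in $v$, and $Y=LZ$ because $SL=L^\T S$. The entries of $S^{-1}H$ are rational in $v$. On some open ball, its distinct eigenvalues and its spectral projections are therefore analytic semialgebraic functions. On a smaller ball there is an eigenvalue $h$ whose projection $\Psi$ satisfies $\Psi Z\ne0$. From $\Psi Y=\ell(h)\Psi Z$ we see that both $\chi:=\lambda(h)$ and $w:=e^{\chi}=1+1/\ell(h)$ are algebraic functions along every segment in the ball.

This forces $\chi$ to be constant. Indeed, on a compact Riemann surface on which both functions are meromorphic, $d\chi=dw/w$ has only simple poles. A nonconstant $\chi$ would have a pole, at which $d\chi$ has a pole of order at least two. So $h$ equals a constant $h_0>0$ on the ball, and the rational function $\det(H-h_0S)$ vanishes for all positions $v$.

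\emph{Distant cameras.} Fix $x\in\R^2$, put $v=-s(x,1)$ and let $s\to\infty$. All image points tend to $x$, and $J_k\to(B(x),0)$, where $B(x)\omega=(I,\,-x)\bigl((x,1)\times\omega\bigr)$. We have
\[
B(x)B(x)^\T=(1+|x|^2)(I+xx^\T).
\]
Thus the limit of $S^{-1}H$ has four zero eigenvalues, and the other two are at least a fixed positive multiple of $1+|x|^2$. For large $|x|$ none of them equals $h_0$, a contradiction. \qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{B2} J.~Berger, F.~Lenzen, F.~Becker, A.~Neufeld, C.~Schn\"orr. Second-order recursive filtering on the rigid-motion Lie group $\SE$ based on nonlinear observations. \emph{J. Math. Imaging Vis.} 58, 2017. arXiv:1507.06810.
\bibitem{B1} J.~Berger, A.~Neufeld, F.~Becker, F.~Lenzen, C.~Schn\"orr. Second order minimum energy filtering on $\SE$ with nonlinear measurement equations. In \emph{SSVM}, 2015. arXiv:1502.07903.
\bibitem{BJKS} B.~Bonnard, V.~Jurdjevic, I.~Kupka, G.~Sallet. Transitivity of families of invariant vector fields on the semidirect products of Lie groups. \emph{Trans. Amer. Math. Soc.} 271, 1982.
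\bibitem{Breiten} T.~Breiten, J.~Ramme, J.~Schr\"oder. Approximations of the Mortensen observer using higher order extended Kalman filters. arXiv:2604.25643, 2026.
\bibitem{BZ} M.~Bre\v{s}ar, K.~Zhao. Biderivations and commuting linear maps on Lie algebras. \emph{J. Lie Theory} 28, 2018.
\bibitem{Flynn} D.~J.~Flynn. A discussion of coning errors exhibited by inertial navigation systems. Tech. Memo Rad-Nav 243, Royal Aircraft Establishment, 1984.
\bibitem{Friz} P.~Friz, P.~Gassiat, T.~Lyons. Physical Brownian motion in a magnetic field as a rough path. \emph{Trans. Amer. Math. Soc.} 367, 2015.
\bibitem{Geiger} A.~Geiger, J.~Ziegler, C.~Stiller. StereoScan: Dense 3d reconstruction in real-time. In \emph{IEEE Intelligent Vehicles Symposium}, 2011.
\bibitem{GKP} N.~Gordeev, B.~Kunyavskii, E.~Plotkin. Word maps, word maps with constants and representation varieties of one-relator groups. arXiv:1801.00379, 2018.
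\bibitem{HHL} J.~Hilgert, K.~H.~Hofmann, J.~D.~Lawson. \emph{Lie Groups, Convex Cones, and Semigroups}. Oxford University Press, 1989.
\bibitem{Kitt} B.~Kitt, A.~Geiger, H.~Lategahn. Visual odometry based on stereo image sequences with RANSAC-based outlier rejection scheme. In \emph{IEEE Intelligent Vehicles Symposium}, 2010.
\bibitem{Krener} A.~J.~Krener. The convergence of the minimum energy estimator. In \emph{New Trends in Nonlinear Dynamics and Control and their Applications}. Springer, 2003.
\bibitem{Mark} J.~G.~Mark, D.~A.~Tazartes. Tuning of coning algorithms to gyro data frequency response characteristics. \emph{J. Guid. Control Dyn.} 24, 2001.
\bibitem{Mortensen} R.~E.~Mortensen. Maximum-likelihood recursive nonlinear filtering. \emph{J. Optim. Theory Appl.} 2, 1968.
\bibitem{Parry} W.~Parry. The Liv\v{s}ic periodic point theorem for non-abelian cocycles. \emph{Ergodic Theory Dynam. Systems} 19, 1999.
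\bibitem{Saccon} A.~Saccon, J.~Trumpf, R.~Mahony, A.~P.~Aguiar. Second-order-optimal minimum-energy filters on Lie groups. \emph{IEEE Trans. Automat. Control} 61, 2016.
\bibitem{Savage} P.~G.~Savage. \emph{Strapdown Analytics}. 2nd ed., Strapdown Associates, 2007.
\end{thebibliography}

\end{document}
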